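# An exact strong law for conditionally identically distributed sequences and a sharp condition on the step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditionally identically distributed (c.i.d.) sequence defines a prior through the limit of the maximum likelihood estimator (MLE). Bissiri and Walker prove that this limit exists under moment conditions on the first observation. We determine how far such conditions can be relaxed. For any c.i.d. sequence and any measurable $g$, the averages of $g(X_n)$ converge, up to a null set, exactly when $g(X_n)=O(n)$. The limit is then the mean of $g$ under the directing measure. This settles convergence of the MLE in regular exponential families. Unlike in the exchangeable case, finiteness of that mean is not enough: every prior with an infinite marginal mean belongs to some c.i.d. sequence with unbounded averages. For recursive predictive updates with deterministic step sizes $\alpha_m$, we find the exact condition on the steps under which finiteness is enough for every update. For nonincreasing steps the condition is $\alpha_m=O(1/m)$. When it fails, there is a counterexample using one fixed copula density.

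**Keywords and phrases:** copula model, martingale posterior, MLE, strong law of large numbers.

## 1. Introduction

In an exchangeable model the parameter can be recovered from the observations without any assumption on the moments of the prior. If $X_1,X_2,\ldots$ are conditionally i.i.d. from a random distribution $\mu$, the averages of $g(X_n)$ converge to $\int g\,d\mu$ whenever $\int |g|\,d\mu<\infty$. A normal mean with a Cauchy prior, for example, causes no difficulty.

Bissiri and Walker [4] replace exchangeability by the c.i.d. property of [3, 12], and define the prior as the law of the limit of the MLE. Their Theorem 3.2 proves that this limit exists for strictly concave log likelihoods. Conditions 6–8 of that theorem are moment conditions on the marginal law of $X_1$, and they exclude the Cauchy example. They are used to apply the strong law of Berti, Pratelli and Rigo [3], which requires $E|g(X_1)|<\infty$.

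The aim of this paper is to find what is needed in their place. There are three answers.

First, the strong law holds with no moment assumption precisely on the event $g(X_n)=O(n)$, and the averages never converge to a wrong finite limit with positive probability (Theorem 3.1). This gives a necessary and sufficient condition for convergence of the MLE in regular exponential families, and a sufficient one for strictly concave log likelihoods on an open parameter set.

Second, if only the law of the directing measure is known, the marginal moment condition cannot be weakened at all (Theorem 3.3).

Third, much more is true for the sequences simulated in [4], whose predictive distributions are updated with weight $\alpha_m=1/m$. Whatever copulas are used, they obey the same strong law as exchangeable sequences. We identify all deterministic step sizes with this property (Theorem 3.4). Among nonincreasing steps the order $1/m$ is the exact boundary. Beyond it, even for $\alpha_m\sim(\log\log m)/m$, a single copula and a suitable initial distribution give a directing measure with finite mean and an unbounded sample mean (Theorem 3.5).

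To our knowledge, the strong law of [3] is the most general one available for c.i.d. sequences. Battiston and Cappello [1] recently extended it to almost c.i.d. sequences, for bounded $g$. Their Example 4 uses a vanishing heavy-tailed contamination to show that a finite directing mean is insufficient in that larger class, but the example is not c.i.d. We use the same kind of contamination, making it an exact martingale with a prescribed prior. Copula updates originate in [10, 7], and related recursions appear in [2]. The step size conditions in [8] concern convergence in total variation, which does not control unbounded functions. Our proofs also borrow Kolmogorov's truncation, the usual concavity argument for estimators [9], and the log-Laplace method for branching processes [13].

Section 2 collects the background and Section 3 states the results. Section 4 applies them to copula and normal models. It includes a sequence whose MLE converges in probability to the wrong prior. The longer proofs are in Section 5.

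Everything is stated for the prior. A posterior in the sense of [4] is obtained by starting the sequence after the data. This shifts the index of the step sizes and adds finitely many terms to each average, so the results apply to it as well.

## 2. Preliminaries

Let $X_{1:\infty}$ be real random variables, let $\mathscr F_n=\sigma(X_{1:n})$, and let $\mathscr F_0$ be trivial. We write $F_n$ for the conditional distribution of $X_{n+1}$ given $\mathscr F_n$, and also for its distribution function. The empirical measure of $X_{1:n}$ is $\mu_n$, and $p(g)$ stands for $\int g\,dp$.

**Definition 2.1.** The sequence is *c.i.d.* if $P(X_k\in B\mid\mathscr F_n)=F_n(B)$ a.s. for all $k>n\ge0$ and all Borel sets $B$. Equivalently, each $F_n(B)$ is a martingale.

We use two known results.

**Proposition 1** ([3]; see also [4, Section 2]). *A c.i.d. sequence has a random probability measure $\mu$, its directing measure, such that whenever $E|g(X_1)|<\infty$,*

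$$F_n(g)=E\{\mu(g)\mid\mathscr F_n\}\to\mu(g)\quad\text{and}\quad\mu_n(g)\to\mu(g)\qquad\text{a.s.}$$

**Proposition 2** (Lévy; see [15, Section 12.15]). *Let $B_n\in\mathscr F_n$. Up to a null set, finitely many $B_n$ occur if and only if $\sum_nP(B_n\mid\mathscr F_{n-1})<\infty$.*

**Definition 2.2.** A c.i.d. sequence obeys the *conditional strong law* if, for every measurable $g$, we have $\mu_n(g)\to\mu(g)$ a.s. on $\{\mu(|g|)<\infty\}$.

Every exchangeable sequence obeys this law, by the theorems of de Finetti and Kolmogorov.

**Definition 2.3.** Let $\alpha_1,\alpha_2,\ldots\in[0,1]$ be constants. A sequence has *step sizes* $(\alpha_m)$ if

$$F_m=(1-\alpha_m)F_{m-1}+\alpha_mK_m,\qquad m\ge1, \tag{1}$$

where $K_m$ is an $\mathscr F_m$-measurable random probability measure with $E\{K_m(B)\mid\mathscr F_{m-1}\}=F_{m-1}(B)$ for every $B$.

Such a sequence is c.i.d. The main example starts from a continuous $F_0$ and a copula density $c$. With $H(u,v)=\int_0^uc(r,v)\,dr$, it is

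$$F_m(x)=(1-\alpha_m)F_{m-1}(x)+\alpha_mH(F_{m-1}(x),V_m),\qquad V_m=F_{m-1}(X_m). \tag{2}$$

The $V_m$ are i.i.d. uniform. Equation (17) of [4] is (2) with a Gaussian copula and steps of order $1/m$. Definition 2.3 also allows the copula to depend on the time and on the past.

## 3. Main results

We begin with the strong law.

**Theorem 3.1.** *Let $X_{1:\infty}$ be c.i.d. and let $g:\mathbb R\to\mathbb R$ be measurable. The following events coincide up to null sets:*

1. *$\mu_n(g)$ converges to a finite limit;*
2. *$g(X_n)=O(n)$;*
3. *$\sum_{n\ge1}F_{n-1}(|g|\ge n)<\infty$;*
4. *$\mu(|g|)<\infty$ and $\mu_n(g)\to\mu(g)$.*

*Almost surely on their complement, $\sup_n|\mu_n(g)|=\infty$.*

The proof is in Section 5.1. The series in event 3 has expectation at most $E|g(X_1)|$, so the theorem contains the almost sure law of [3]. It also applies when $F_n(|g|)=\infty$ for every $n$, as in Section 4.1.

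Now let $\Theta\subseteq\mathbb R^d$ be open and convex. Suppose that $f(x,\theta)>0$ and that $\theta\mapsto\log f(x,\theta)$ is strictly concave, for every $x$ in the sample space. Fix $\theta_0\in\Theta$ and put

$$\ell_\theta(x)=\log f(x,\theta)-\log f(x,\theta_0),\qquad M_n(\theta)=\mu_n(\ell_\theta).$$

We say that *the MLE converges* if $M_n$ has a maximizer $\hat\theta_n\in\Theta$ for all large $n$, and $\hat\theta_n$ has a limit in $\Theta$.

**Theorem 3.2.** *Let $X_{1:\infty}$ be c.i.d. and let $\mathscr E=\{\ell_\theta(X_n)=O(n)\text{ for every }\theta\in\Theta\}$. Up to a null set, $\mathscr E$ is the event that $M_n$ has a finite pointwise limit. Almost surely on $\mathscr E$:*

1. *this limit is $M(\theta)=\mu(\ell_\theta)$;*
2. *the MLE converges if and only if $M$ has a maximizer $T\in\Theta$, in which case $\hat\theta_n\to T$.*

*Proof.* Let $D$ be countable and dense in $\Theta$. Any $\theta\in\Theta$ is interior to a simplex with vertices $\theta_1,\ldots,\theta_{d+1}\in D$. Choose $\theta'\in D$ with $2\theta'-\theta$ in that simplex. Concavity gives

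$$\min_i\ell_{\theta_i}\le\ell_\theta\le2\ell_{\theta'}-\min_i\ell_{\theta_i}.$$

Thus growth and integrability need only be checked on $D$.

By Theorem 3.1, a.s. on $\mathscr E$ the function $M$ is finite and $M_n\to M$ on $D$. Being strictly concave, $M$ is continuous. Convergence of concave functions on a dense subset of $\Theta$ implies locally uniform convergence [14, Theorem 10.8]. Conversely, pointwise convergence of $M_n$ implies $\ell_\theta(X_n)=o(n)$.

If $T$ maximizes $M$, then $M<M(T)$ on any small sphere centred at $T$. Eventually $M_n<M_n(T)$ on that sphere, and concavity places the maximizer of $M_n$ inside it. In the other direction, locally uniform convergence shows that a limit of $\hat\theta_n$ in $\Theta$ maximizes $M$. □

We do not treat maximizers on the boundary of $\Theta$, and we do not claim that $\mathscr E$ is necessary for convergence of the MLE in every concave model. It is necessary in exponential families.

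**Corollary 3.1.** *Let $f(x,\theta)=h(x)\exp\{\theta\cdot t(x)-A(\theta)\}$ be a minimal exponential family with open natural parameter space $\Theta$, and let $X_{1:\infty}$ be c.i.d. Up to a null set, the MLE converges if and only if $t(X_n)=O(n)$ and $\mu(t)\in\nabla A(\Theta)$. Its limit is then $(\nabla A)^{-1}(\mu(t))$.*

*Proof.* The map $\nabla A$ is a homeomorphism of $\Theta$ onto an open set, and the likelihood equation is $\nabla A(\hat\theta_n)=\mu_n(t)$. Apply Theorem 3.1 to each coordinate of $t$. □

The next result shows that no assumption on the law of $\mu$ can improve on the marginal moment condition. It is enough to think of $g(x)=x$, for which $\mu_n(g)$ is the MLE of a normal mean.

**Theorem 3.3.** *Let $\Pi$ be the law of a random probability measure on $\mathbb R$, and let $g$ be measurable with $\int p(|g|)\,\Pi(dp)=\infty$. There is a c.i.d. sequence such that $\mu\sim\Pi$ and $\sup_n|\mu_n(g)|=\infty$ a.s.*

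*Proof.* We give a slightly more general construction, for later use. Write $\Pi=(1-\epsilon_0)\Pi_0+\epsilon_0\Pi_1$, and let $1>\epsilon_0\ge\epsilon_1\ge\cdots\to0$. Take independent random measures $p_0\sim\Pi_0$ and $p_k\sim\Pi_1$ for $k\ge1$. Independently, take independent Bernoulli variables with

$$P(\beta_k=0)=\frac{1-\epsilon_{k-1}}{1-\epsilon_k},\qquad k\ge1.$$

Let $J_m$ be the last $k\le m$ with $\beta_k=1$, or $0$ if there is none. The probability that $\beta_k=0$ for all $k>m$ is $1-\epsilon_m$. Hence $J_m$ is eventually equal to a finite $J$, and $p_J\sim\Pi$.

Let $\mathscr H_m$ be generated by the $p_k$ and $\beta_k$ with $k\le m$, and put $\nu=\int p\,\Pi_1(dp)$. Then

$$Q_m:=E(p_J\mid\mathscr H_m)=(1-\epsilon_m)\,p_{J_m}+\epsilon_m\nu. \tag{3}$$

Given $\mathscr H_\infty$, draw the variables $X_{m+1}\sim Q_m$ independently. The pairs $(p_k,\beta_k)$ with $k>m$ are independent of $\mathscr H_m\vee\mathscr F_m$. It follows that every $X_k$ with $k>m$ has conditional law $Q_m$ given $\mathscr H_m\vee\mathscr F_m$. Conditioning further on $\mathscr F_m$ shows that the sequence is c.i.d. Since $Q_m\to p_J$ in total variation, the strong law for bounded independent variables identifies $\mu$ with $p_J$.

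Now take $\Pi_0=\Pi_1=\Pi$. As $\sum_m\nu(|g|\ge m)=\infty$, we can choose $\epsilon_m$ so that $\sum_m\epsilon_{m-1}\nu(|g|\ge m)=\infty$. By (3) and the second Borel–Cantelli lemma, applied given $\mathscr H_\infty$, we have $|g(X_m)|\ge m$ infinitely often. The averages therefore do not converge, and by Theorem 3.1 they are unbounded. □

The theorem applies even if $p(|g|)<\infty$ for every $p$ under consideration. So the conditional strong law depends on how the predictive distributions approach $\mu$. For the recursion (1), the relevant quantity is

$$\Gamma=\sup_{m\ge1}\ \sum_{k\ge m}\min(\alpha_k,\ m\alpha_k^2). \tag{4}$$

A set with predictive mass about $1/m$ near time $m$ has a fair chance of being visited. The sum in (4) measures the ability of later updates to erase that mass before it is recorded in $\mu$.

**Theorem 3.4.** *Every sequence with step sizes $(\alpha_m)$ obeys the conditional strong law if and only if $\Gamma<\infty$. If $\Gamma=\infty$, there is a sequence with these step sizes for which, almost surely,*

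$$\int|x|\,\mu(dx)<\infty\qquad\text{and}\qquad\sup_n\Big|\frac1n\sum_{i=1}^nX_i\Big|=\infty. \tag{5}$$

The counterexample in this theorem alternates between two updates. For monotone steps, one copula suffices.

**Theorem 3.5.** *Let $(\alpha_m)$ be nonincreasing with $\sup_m m\alpha_m=\infty$. There are a copula density $c$ and an absolutely continuous $F_0$ such that the sequence defined by (2) satisfies (5) a.s.*

These theorems are proved in Sections 5.2 and 5.3.

**Corollary 3.2.** *If $\alpha_m=O(1/m)$, every sequence with step sizes $(\alpha_m)$ obeys the conditional strong law. In the setting of Theorem 3.2, its MLE converges a.s. on the event that $\mu(|\ell_\theta|)<\infty$ for all $\theta$ and $M$ has a maximizer in $\Theta$. For nonincreasing steps, neither assertion holds under any weaker condition on the steps alone.*

*Proof.* If $\alpha_k\le a/k$, then $\Gamma\le2a^2$. Apply Theorem 3.4 to $\ell_\theta$ for $\theta$ in a countable dense set, and then Theorem 3.2. The last assertion is Theorem 3.5, with the normal mean model. □

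## 4. Illustrations: Heavy-tailed priors

### 4.1. Copula models

Throughout this subsection,

$$\alpha_m=a/m+O(m^{-2}),\qquad 0\le\alpha_m<1,\qquad a>0.$$

Then $\pi_m=\prod_{k\le m}(1-\alpha_k)$ is of exact order $m^{-a}$. We first find the weakest moment assumption that any choice of update can achieve when $a\le1$.

**Proposition 3.** *Let $\psi(s)=s^{1-a}$ if $a<1$, and $\psi(s)=\log(1+s)$ if $a=1$.*

1. *If $E\psi(|g(X_1)|)=\infty$, then for every recursion (1), almost surely $\mu(|g|)=\infty$ and $\mu_n(g)$ is unbounded.*
2. *If $E\psi(|g(X_1)|)<\infty$ and $K_m=\delta_{X_m}$, then almost surely $\mu(|g|)<\infty$ and $\mu_n(g)\to\mu(g)$.*

*Proof.* The moment is finite exactly when $\sum_m\pi_{m-1}F_0(|g|\ge m)<\infty$. Since $F_{m-1}\ge\pi_{m-1}F_0$, part 1 follows from Theorem 3.1 and Corollary 3.2.

In part 2, $F_{m-1}$ is the sum of $\pi_{m-1}F_0$ and a measure carried by the previous observations. The probability that $X_m$ is a new value with $|g(X_m)|\ge m$ is thus at most $\pi_{m-1}F_0(|g|\ge m)$. This happens only finitely often, so $g(X_m)=O(m)$ and Theorem 3.1 applies. □

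With $\alpha_m=1/(m+b)$ and $b>0$, the update $K_m=\delta_{X_m}$ gives the Dirichlet process [5]. For that process, the logarithmic criterion for the existence of a mean is due to Feigin and Tweedie [6]. Part 1 shows that no copula with these steps can do better.

Next we consider the Gaussian copula used in [4]. The following result covers a Cauchy initial distribution, for which every $F_n$ has an infinite absolute mean.

**Proposition 4.** *In (2), use the Gaussian copula with correlation $\rho\in(0,1)$, and suppose that $F_0(|x|>s)=O(1/s)$. Then $\mu$ has a finite mean and the sample mean converges to it, almost surely.*

*Proof.* Put $\sigma^2=1-\rho^2$. For $u=\Phi(-z)$ with $z\ge0$, the variable $H(u,V_m)$ has the law of $\Phi(-(z+\rho Y)/\sigma)$, where $Y$ is standard normal. The bound $\Phi(-w)\le\exp(\lambda^2/2-\lambda w)$, with $\lambda=2\sigma z/(2-\rho^2)$, gives

$$E\sqrt{H(u,V_m)}\le\exp\Big\{-\frac{z^2}{2(2-\rho^2)}\Big\}.$$

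Hence $E\sqrt{H(u,V_m)}\le Cu^{1/2+\eta}$ on $[0,1]$, for some $\eta\in(0,1/2)$. Here and below $C$ denotes a constant.

Fix $x$ and write $u_m=F_m(x)$, $u=u_0>0$. Subadditivity of the square root and Jensen's inequality give

$$E\sqrt{u_m}\le\sqrt{1-\alpha_m}\,E\sqrt{u_{m-1}}+Cu^{1/2+\eta}.$$

Therefore

$$E\sqrt{\mu((-\infty,x])}\le E\sqrt{u_m}\le C\big(m^{-a/2}u^{1/2}+m\,u^{1/2+\eta}\big).$$

Taking $m=\lceil u^{-\eta/2}\rceil$ bounds this by $Cu^{1/2+\eta'}$ for some $\eta'>0$. The upper tail is treated in the same way, since $1-H(u,v)=H(1-u,1-v)$. Thus $\sum_jE\{2^j\mu(|x|>2^j)\}^{1/2}<\infty$, and $\mu$ has a finite mean a.s. Corollary 3.2 completes the proof. □

### 4.2. Normal models

In practice the prior is simulated by evaluating the MLE after a large, fixed number of steps. Such a simulation only detects convergence in distribution. For a general c.i.d. sequence it can stabilize at the wrong answer.

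**Proposition 5.** *For every $b>0$ there is a c.i.d. sequence with $\mu=N(\vartheta,1)$, where $\vartheta$ is standard Cauchy, such that the MLE of the normal mean converges to $\vartheta+b$ in probability.*

*Proof.* Use the construction (3). Let $\Pi_0$ and $\Pi_1$ be the laws of $N(\vartheta,1)$ given $\vartheta<0$ and $\vartheta>0$, respectively. Take $\epsilon_0=1/2$ and, for $m\ge1$,

$$\epsilon_m=\min\Big\{\frac12,\ \frac{\pi b}{2\log(m+1)}\Big\}.$$

We may write $X_{m+1}=(1-B_m)Y_m+B_mW_m$. Here $Y_m$ is drawn from $p_{J_m}$, the $B_m$ are Bernoulli with means $\epsilon_m$, the $W_m$ have law $\nu$, and all the $B_m$ and $W_m$ are independent of each other and of the rest. The averages of $(1-B_m)Y_m$ converge a.s. to $\vartheta$.

Since $W=W_0$ is a half-Cauchy variable plus an independent standard normal,

$$P(|W|>n)=O(1/n),\qquad E(W^2;|W|\le n)=O(n),\qquad E(W;|W|\le n)\sim\frac2\pi\log n.$$

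Truncate each $W_m$ at $n$ in $n^{-1}\sum_{m<n}B_mW_m$. This changes the average with probability $O(1/\log n)$. The truncated average has variance $O(1/\log n)$ and mean tending to $b$. □

Theorem 3.1 shows that this convergence cannot be almost sure. Corollary 3.2 shows that no such example exists with step sizes $O(1/m)$.

## 5. Proofs of Theorems 3.1, 3.4 and 3.5

### 5.1. The strong law

Put $A_k=\{|g|\ge k\}$. For integers $r\ge1$, let

$$R_r=\limsup_n\mu_n\big((|g|-r-1)^+\big).$$

**Lemma 5.1.** *Almost surely on $\{\sum_kF_{k-1}(A_k)<\infty\}$, we have $R_r\downarrow0$.*

*Proof.* Fix $r$ and $\delta>0$. Let $\chi_k$ be the indicator that $k>r$ and $\sum_{r<l\le k}F_{l-1}(A_l)\le\delta$. It is $\mathscr F_{k-1}$-measurable, and $\sum_k\chi_kF_{k-1}(A_k)\le\delta$. Define

$$\xi_i=\sum_{k\le i}\chi_k1_{A_k}(X_i),\qquad \eta_i=E(\xi_i\mid\mathscr F_{i-1})=\sum_{k\le i}\chi_kF_{i-1}(A_k).$$

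The c.i.d. property gives

$$E\{\chi_k1_{A_k}(X_i)\}=E\{\chi_kF_{k-1}(A_k)\},\qquad i\ge k. \tag{6}$$

It also shows that $(\eta_i)$ is a nonnegative submartingale for $(\mathscr F_{i-1})$. By (6), $E\eta_i\le\delta$, so Doob's inequality yields

$$P\Big(\sup_i\eta_i>\sqrt\delta\Big)\le\sqrt\delta. \tag{7}$$

Expanding the square gives $\xi_i^2\le\sum_{k\le i}2k\,\chi_k1_{A_k}(X_i)$. Using (6) again,

$$\sum_i\frac{E\xi_i^2}{i^2}\le\sum_kE\{\chi_kF_{k-1}(A_k)\}\ 2k\sum_{i\ge k}i^{-2}\le4\delta.$$

Thus $\sum_i(\xi_i-\eta_i)/i$ converges a.s., and Kronecker's lemma gives

$$\limsup_n\frac1n\sum_{i\le n}\xi_i\le\sup_i\eta_i\qquad\text{a.s.} \tag{8}$$

On the event $\Lambda_r=\{\sum_{k>r}F_{k-1}(A_k)\le\delta\}$, all $\chi_k$ with $k>r$ equal one. By Proposition 2, on that event $|g(X_i)|<i$ eventually, and then $\xi_i\ge(|g(X_i)|-r-1)^+$. Writing $R=\lim_rR_r$, we obtain from (7) and (8) that

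$$P\big(\Lambda_r\cap\{R>\sqrt\delta\}\big)\le\sqrt\delta.$$

The events $\Lambda_r$ increase to $\{\sum_kF_{k-1}(A_k)<\infty\}$. Let $r\to\infty$ and then $\delta\downarrow0$. □

*Proof of Theorem 3.1.* Work on event 3 and choose $r$ with $R_r<\infty$. For every integer $L$, Proposition 1 gives $\mu(|g|\wedge L)\le r+1+R_r$. Hence $\mu(|g|)<\infty$. If $g_r$ is $g$ clipped to $[-r-1,r+1]$, the same proposition gives

$$\limsup_n|\mu_n(g)-\mu(g_r)|\le R_r.$$

Letting $r\to\infty$ shows that 3 implies 4.

Clearly 4 implies 1. Event 1 implies $g(X_n)=o(n)$, which gives 2 and, by Proposition 2, also 3. On event 2 there is an integer $C$ such that $|g(X_n)|<Cn$ eventually. By Proposition 2, event 3 then holds for $g/C$. So event 4 holds for $g/C$, and hence for $g$. Only countably many values of $C$ are involved. Finally, bounded averages imply 2. □

### 5.2. The criterion for the step sizes

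Sufficiency follows from an exponential inequality. If $\Gamma<\infty$, then $\sum_k\alpha_k^2<\infty$, so there is an $m_0$ with $\alpha_k\le1/2$ for all $k\ge m_0$.

**Lemma 5.2.** *If $\Gamma<\infty$, every sequence with step sizes $(\alpha_m)$ satisfies*

$$E\Big[\exp\Big\{e^{-2\Gamma}\sum_{k\ge m_0}F_{k-1}(|g|\ge k)-\mu(|g|)\Big\};\ \mu(|g|)<\infty\Big]\le1. \tag{9}$$

*Proof.* For $s\ge0$, put $\Psi_k(s)=(1-\alpha_k)s+1-e^{-\alpha_ks}$. Let $h\ge0$ be bounded and measurable. Jensen's inequality gives $e^{-\alpha_kK_k(h)}\le K_k(e^{-\alpha_kh})$. Together with (1) and $y\le e^{y-1}$, this yields

$$E\big(e^{-F_k(h)}\mid\mathscr F_{k-1}\big)\le e^{-(1-\alpha_k)F_{k-1}(h)}F_{k-1}(e^{-\alpha_kh})\le e^{-F_{k-1}(\Psi_k\circ h)}. \tag{10}$$

The function $\Psi_k$ is increasing, satisfies $0\le\Psi_k(s)\le s$, and has

$$\Psi_k'(s)=1-\alpha_k(1-e^{-\alpha_ks})\ge1-\min(\alpha_k,s\alpha_k^2).$$

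Fix integers $m_0\le L\le N$. Let $\Psi_{m,N}=\Psi_m\circ\cdots\circ\Psi_N$, with $\Psi_{N+1,N}$ the identity. If $m_0\le m\le N$ and $s\le m$, the chain rule and the bound $1-y\ge e^{-2y}$ on $[0,1/2]$ give

$$\Psi_{m,N}'(s)\ge\prod_{k=m}^N\{1-\min(\alpha_k,m\alpha_k^2)\}\ge e^{-2\Gamma}. \tag{11}$$

For $0\le m\le N$, define $h_m=\Psi_{m+1,N}(|g|\wedge L\wedge m)$. Then $h_0=0$, $h_N=|g|\wedge L$, and

$$\Psi_m\circ h_m-h_{m-1}=\Psi_{m,N}(|g|\wedge L\wedge m)-\Psi_{m,N}(|g|\wedge L\wedge(m-1)).$$

This difference is nonnegative. By (11), it is at least $e^{-2\Gamma}$ on $\{|g|\ge m\}$ when $m_0\le m\le L$. It follows from (10) that

$$\exp\Big\{e^{-2\Gamma}\sum_{m_0\le k\le m\wedge L}F_{k-1}(|g|\ge k)-F_m(h_m)\Big\},\qquad0\le m\le N,$$

is a supermartingale starting at one.

Take its expectation at $m=N$ and let $N\to\infty$. Since $F_N(|g|\wedge L)\to\mu(|g|\wedge L)\le\mu(|g|)$, Fatou's lemma gives (9) with the sum stopped at $L$. Monotone convergence in $L$ finishes the proof. □

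For necessity we need a bound on how quickly reinforcement can erase a small mass.

**Lemma 5.3.** *Let $0<p\le1/2$ and $0\le\gamma\le1$, and let $p'=(1-\gamma)p+\gamma B$, where $B$ is Bernoulli with mean $p$. Then*

$$E\sqrt{p'}\le\sqrt p\,\Big\{1-\frac1{48}\min(\gamma,\gamma^2/p)\Big\}.$$

*Proof.* The ratio $Z=p'/p$ has mean one, so $1-E\sqrt Z=\frac12E(\sqrt Z-1)^2$. With probability $p$ it equals $1+y$, where $y=\gamma(1-p)/p\ge\gamma/(2p)$. Now use $(\sqrt{1+y}-1)^2\ge\min(y,y^2)/6$. □

*Proof of Theorem 3.4.* If $\Gamma<\infty$, then by (9) event 3 of Theorem 3.1 holds a.s. on $\{\mu(|g|)<\infty\}$. This is the conditional strong law.

Suppose $\Gamma=\infty$ and put $\gamma_k=\alpha_k/2$. Then

$$\limsup_m\sum_{k\ge m}\min(\gamma_k,m\gamma_k^2)=\infty. \tag{12}$$

Indeed, if one of these sums is infinite, so are all later ones. Otherwise (12) follows from their unboundedness.

We choose blocks of active times $[m_j,n_j]$. At an active time we take $K_k=(F_{k-1}+\delta_{X_k})/2$, so that $F_k=(1-\gamma_k)F_{k-1}+\gamma_k\delta_{X_k}$. At other times we take $K_k=F_{k-1}$.

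Set $n_0=1$ and $L_j=j2^j$. Given the first $j-1$ blocks, let $\kappa_j>0$ be the product of $1-\gamma_k$ over their times. By (12), we can choose $n_j\ge m_j\ge2\max(n_{j-1},L_j)$ such that

$$w_j:=\frac{j}{\kappa_jm_j}\le\frac{2^{-j}}{n_{j-1}},\qquad \sqrt j\,\exp\Big\{-\frac1{48L_j}\sum_{k=m_j}^{n_j}\min(\gamma_k,m_j\gamma_k^2)\Big\}\le2^{-j}. \tag{13}$$

Let $F_0$ put mass $w_j$ at $m_j$, for each $j$, and its remaining mass at zero.

Let $\Omega_j$ be the event that none of $X_1,\ldots,X_{n_{j-1}}$ equals $m_j$. Each observation has law $F_0$, so $P(\Omega_j^c)\le2^{-j}$. On $\Omega_j$ we have $F_k\{m_j\}=j/m_j$ for $n_{j-1}\le k<m_j$. Therefore

$$\sum_{k=1}^{m_j}F_{k-1}(|x|\ge k)\ge j/2\qquad\text{on }\Omega_j.$$

Almost surely all but finitely many $\Omega_j$ occur. By Theorem 3.1, the sample mean is unbounded.

It remains to show that $\mu$ has a finite mean. The martingale $y_k=m_jF_k\{m_j\}$ equals $j$ at time $m_j-1$ on $\Omega_j$. Put

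$$\Omega_j'=\Omega_j\cap\{y_k\le L_j\text{ for }m_j\le k<n_j\}.$$

The maximal inequality gives $P(\Omega_j\setminus\Omega_j')\le j/L_j=2^{-j}$. If $k\in[m_j,n_j]$ and $y_{k-1}\le L_j$, Lemma 5.3 gives

$$E(\sqrt{y_k}\mid\mathscr F_{k-1})\le\sqrt{y_{k-1}}\Big\{1-\frac{\min(\gamma_k,m_j\gamma_k^2)}{48L_j}\Big\}.$$

Iterating, and using Jensen's inequality and (13), we obtain

$$E\Big(\sqrt{m_j\,\mu\{m_j\}};\ \Omega_j'\Big)\le E\big(\sqrt{y_{n_j}};\ \Omega_j'\big)\le2^{-j}.$$

Almost surely all but finitely many $\Omega_j'$ occur, so $\sum_jm_j\,\mu\{m_j\}<\infty$. Since $E\mu=F_0$, the measure $\mu$ is a.s. carried by $\{0,m_1,m_2,\ldots\}$. This proves (5). □

### 5.3. A counterexample with one copula

*Proof of Theorem 3.5.* Put $t_k=\sum_{l\le k}\alpha_l$ and $w_0=1/4$. For $j\ge1$, choose successively

$$\delta_j=w_{j-1}/8,\qquad m_j\ \text{ with }\ m_j\alpha_{m_j}\ge2j/\delta_j,\qquad w_j=\delta_j/m_j.$$

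Then $\delta_j\le8^{-j}$, and $s_j=\sum_{i\ge j}w_i$ lies in $[w_j,2w_j]$.

We first define the copula. The intervals

$$I_0=(1/2+s_1,\,1),\qquad I_j=(w_j,2w_j],\quad j\ge1,$$

are disjoint and have total length $1/2$. Partition $(0,1)$ into intervals $I_j'$ with $|I_j'|=2|I_j|$, and set

$$c(u,v)=\begin{cases}1_{I_j'}(v)/|I_j'|,&u\in I_j,\ j\ge0,\\ 1,&u\notin\bigcup_jI_j.\end{cases}$$

Both marginal densities equal one, so $c$ is a copula density. For $j\ge1$,

$$H(u,v)=u-s_j\qquad\text{if }\ 2w_j\le u\le w_{j-1}\ \text{ and }\ v\notin\bigcup_{i\ge j}I_i'. \tag{14}$$

Next we define $F_0$. Put $b_j=2w_j+s_jt_{m_j}$. Since $t_{m_j}\le m_j$, we have $b_j+w_j\le5\delta_j<w_{j-1}$. Let $\varphi_j$ equal one on $(0,b_j]$, vanish on $[b_j+w_j,1)$, and be linear in between. The function

$$q(u)=u-3\sum_{j\ge1}m_j\varphi_j(u)$$

maps $(0,1)$ continuously and increasingly onto $(-\infty,1)$, and its inverse is Lipschitz. Let $F_0$ be this inverse, extended by one on $[1,\infty)$.

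Write $G_k(u)=F_k(q(u))$. Let $\Omega_j$ be the event that $V_1,\ldots,V_{m_j}$ all avoid $\bigcup_{i\ge j}I_i'$. Then $P(\Omega_j^c)\le2s_jm_j\le4\delta_j$, so a.s. all but finitely many $\Omega_j$ occur. On $\Omega_j$, induction using (2) and (14) gives

$$G_k(u)=u-s_jt_k,\qquad0\le k\le m_j,\quad u\in[b_j,b_j+w_j]. \tag{15}$$

Since $q(b_j)\le-m_j$, it follows that on $\Omega_j$,

$$\sum_{k=1}^{m_j}F_{k-1}(|x|\ge k)\ \ge\ \sum_{k=1}^{m_j}G_{k-1}(b_j)\ \ge\ s_j\sum_{l=1}^{m_j}l\,\alpha_l\ \ge\ \tfrac12w_jm_j^2\alpha_{m_j}\ \ge\ j.$$

The third inequality uses monotonicity of the steps. By Theorem 3.1, the sample mean is a.s. unbounded.

On the other hand, (15) gives $G_{m_j}(b_j+w_j)=3w_j$ on $\Omega_j$. Let $Z_j=\mu((-\infty,q(b_j+w_j)])$. As $\Omega_j\in\mathscr F_{m_j}$, Proposition 1 yields

$$E(m_jZ_j;\ \Omega_j)\le3m_jw_j=3\delta_j.$$

Hence $\sum_jm_jZ_j<\infty$ a.s. By the definition of $q$,

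$$\int|x|\,\mu(dx)\le1+3\sum_jm_jZ_j<\infty,$$

which proves (5). □
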